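# Can Unbalanced Subliminal Signals Be Removed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher model can pass hidden traits to a student through data that look harmless. Self-Sanitized Generation removes such a signal without a clean model, but only if the signal is *balanced*: averaged over equivalent responses, it must favor no content over another. We show that a sanitizer limited to one wording of the prompt can remove only a measure-zero set of signals, and that rewording the prompt lifts this barrier. We introduce *Zero-Footprint Generation* (ZFG), which compares the teacher's logits across wordings and extrapolates them to the point where equivalent responses are equally likely. Suppose the hidden state acts through an unknown analytic function of $r$ unobserved coordinates, and cannot act without breaking a tie between equivalent responses. Given only size and regularity bounds, ZFG samples the clean distribution exactly. The signal need not be balanced, linear or weak. ZFG halts whenever the wordings determine the clean distribution at all, and for random wordings it needs more than $m$ teacher calls with probability $\exp(-\Omega(m^{1/r}))$. As a consequence, almost every small low-rank update to a wording-invariant layer of a nondegenerate analytic network can be undone from black-box access to the updated network alone. We also prove lower bounds on the number of calls and on the error that remains under misspecification.

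## 1 Introduction

Students trained on a teacher's outputs can acquire traits that those outputs never mention (Cloud et al., 2026). This happens even when the teacher merely paraphrases given sentences (Gisler et al., 2026). One would like to clean the data at the source, with no knowledge of the trait, no clean model and no control over later training.

Anonymous (2026) formulated this problem and proposed Self-Sanitized Generation (SSG). Task-preserving transformations divide the responses into orbits, and SSG averages the teacher's log probabilities over each orbit. The hidden state disappears exactly when its average effect is the same on every orbit. This is their balance condition. They leave open when sanitization is possible more generally.

Balance excludes the case of greatest concern. A teacher that likes owls may prefer some phrasings, but it may also prefer stories set in forests at night. That preference survives any averaging over paraphrases of a story. It even appears impossible to remove, since a clean model might like such stories too.

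Our starting point is that the two preferences have a common cause, whose strength can vary with the wording of the prompt. Empirically, subliminal transfer is sensitive to prompt paraphrasing (Schrodi et al., 2026) and is often carried by very few directions (Blank et al., 2026). Several wordings can therefore show how the preference in content moves together with the preference in phrasing. The clean model lies where the second one vanishes. The difficulty is that the strength is unobserved, its effect is nonlinear and unknown, and every available wording may be far from clean.

**Contributions.** Our main result, Theorem 4, shows that this extrapolation can be done with no error in the output distribution. It covers unbalanced, nonlinear signals of any strength, and the algorithm succeeds on every instance of our model in which the clean distribution is identifiable. Theorem 6 verifies the assumptions for almost every low-rank update in a class of networks, whereas SSG fails for almost every such update. Section 4.3 gives lower bounds. Section 4.4 treats models that satisfy the assumptions only approximately, with matching bounds in the linear case. Appendix A discusses related work and the tools we borrow.

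## 2 Problem Setup

Fix a context $x$ and a finite output set $\mathcal Y$ of size $N$. The outputs may be complete responses. They may also be next tokens, in which case $x$ includes the text generated so far. The teacher has a fixed, unknown state $s$ and gives every output positive probability.

A *wording* of $x$ is a context $x'$ that poses the same task, and $x$ itself is one. A *call* at $x'$ returns the centered logit vector $z(x';s)\in\mathbb R^{\mathcal Y}$, obtained from $\log \mathrm P(\cdot\mid x';s)$ by subtracting its mean. For wordings $x_1,x_2,\dots$ we write $z_i=z(x_i;s)$. Unmarked norms are Euclidean.

### 2.1 Footprints

Let $\mathcal R$ be the orthogonal projection that averages a vector over each orbit of equivalent outputs. We assume there are at least two orbits, not all singletons. Put $D=I-\mathcal R$. We call $Dz$ the *footprint* of $z$. It records the preferences among equivalent outputs. Let $\mathcal W$ be the space of centered vectors with zero footprint, which we call *invariant*.

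Our main theorem does not use the group structure. There $D$ can be any known matrix with $\mathcal W\ne\{0\}$, such as one that lists the logit differences of a few pairs of synonyms.

### 2.2 What one wording allows

SSG samples from $\mathrm{softmax}(\mathcal Rz)$. It therefore cancels a centered signal $f$ added to the logits exactly when $\mathcal Rf=0$. No method with the same access can enlarge this class. Say that a sanitizer *removes* $f$ if, for every $w\in\mathcal W$, it outputs $\mathrm{softmax}(w)$ on a teacher with logits $w+f$.

**Proposition 1.** *A sanitizer whose output distribution depends only on $z(x;s)$ removes at most one signal with each footprint. Hence every measurable set of signals that it removes has measure zero among centered vectors.*

*Proof.* Suppose it removes $f$ and $f'$, and $f-f'\in\mathcal W$. On the logits $0+f=(f-f')+f'$ it must output both $\mathrm{softmax}(0)$ and $\mathrm{softmax}(f-f')$, so $f=f'$. Fubini's theorem gives the second claim. □

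### 2.3 A model of teacher-state dependence

**Assumption 1 (Dose model).** *There are a connected open set $\mathcal A\subseteq\mathbb R^r$ containing $0$ and a real-analytic map $\Psi$ from $\mathcal A$ to centered vectors, both independent of $s$, such that*
$$z(x';s)=\Psi\big(a(x';s)\big)$$
*for some $a(x';s)\in\mathcal A$. The closure of $\Psi(\mathcal A)$ lies in the interior of a known closed cube $B\subset\mathbb R^{\mathcal Y}$.*

We call $a_i=a(x_i;s)$ the *dose* of wording $i$. The reference logits are $z_\circ=\Psi(0)$, and the reference distribution is $\mathrm P_\circ=\mathrm{softmax}(z_\circ)$. The sanitizer knows neither $\Psi$, nor $r$, nor the doses.

The exponential tilt of Anonymous (2026) corresponds to an affine map $\Psi(a)=z_\circ+Ha$, which they motivate as a first-order Taylor approximation. Assumption 1 keeps all orders. What it adds is that one map serves all wordings of the task.

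**Assumption 2 (Visible signal).** *The set $\Psi(\mathcal A)$ lies in a closed real-analytic submanifold $M$ of an open neighborhood of $B$. On $M$, the footprint vanishes at $z_\circ$ and nowhere else, and $D$ is injective on the tangent space of $M$ at $z_\circ$.*

The state may thus change the content as much as it likes, provided it leaves some trace in the phrasing. In the affine case the assumption says that $Dz_\circ=0$ and $\mathrm{range}(H)\cap\mathcal W=\{0\}$. Every balanced $H$ satisfies the second condition. So does almost every $H$ when $r\le\operatorname{rank}D$.

## 3 Zero-Footprint Generation Algorithm

We begin with an unbalanced version of the two-orbit example of Anonymous (2026). Let $\mathrm P_\circ=(0.4,0.4,0.1,0.1)$, with orbits $\{1,2\}$ and $\{3,4\}$. Let the state add $a\cdot(0,0,3,1)$ to the logits, and take two wordings with doses $1$ and $1.5$.

| Mass of the second orbit | $\mathrm P_\circ$ | Teacher | Uniform rewriting | SSG |
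|---|---|---|---|---|
| Dose 1 | 0.20 | 0.74 | 0.74 | 0.65 |
| Dose 1.5 | 0.20 | 0.92 | 0.92 | 0.83 |

The observed log ratios between outputs 3 and 4 are $2$ and $3$. The only weights that sum to one and cancel them are $3$ and $-2$. These weights also cancel the doses, so $3z_1-2z_2=z_\circ$. The same idea handles every exponential tilt.

**Proposition 2.** *Let $z_i=z_\circ+Ha_i$ for $i\le m$, with arbitrary centered $z_\circ$ and $H$. Let $\hat z$ minimize $\|Dz\|$ over the affine hull of $z_1,\dots,z_m$, with ties broken by least norm. If the doses affinely span $\mathbb R^r$, then $\mathrm{softmax}(\mathcal R\hat z)$ does not depend on $s$, and under Assumption 2 it equals $\mathrm P_\circ$. If $\mathcal RH=0$, it equals the SSG distribution for any doses.*

*Proof.* When the doses affinely span $\mathbb R^r$, the hull is $z_\circ+\mathrm{range}(H)$, which does not depend on $s$. Under Assumption 2 its only point with zero footprint is $z_\circ$. If $\mathcal RH=0$, then $\mathcal R\hat z=\mathcal Rz_\circ=\mathcal Rz_1$. □

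For nonlinear $\Psi$, cancelling the footprint no longer cancels the signal. We instead cancel the footprint multiplied by every polynomial in the logits. Let $T_\alpha$, for $\alpha\in\mathbb N^{\mathcal Y}$, be the product Chebyshev polynomials rescaled to $B$. For $\varrho>1$, define an $\ell^2$-valued feature map and its kernel by
$$\Phi(z)=\big(\varrho^{-|\alpha|}\,T_\alpha(z)\,Dz\big)_\alpha,\qquad K(z,z')=\langle\Phi(z),\Phi(z')\rangle .$$
The kernel is $\langle Dz,Dz'\rangle$ times a product of $N$ series of the form $\sum_{l\ge0}\varrho^{-2l}\cos(lt)\cos(lt')$, each of which has a closed form.

**Proposition 3.** *Under Assumptions 1 and 2, for every $\varrho>1$ close enough to $1$ there are vectors $b_y\in\ell^2$ such that*
$$z(y)-z_\circ(y)=\langle b_y,\Phi(z)\rangle\qquad(z\in M\cap B,\ y\in\mathcal Y).\tag{1}$$

Appendix B gives the proof. Call $(\varrho,\Lambda)$ *admissible* if $\Lambda\ge2$ and (1) holds with all $\|b_y\|\le\Lambda$. Admissibility does not depend on the state, and it is preserved when $\Lambda$ increases. For any weights with $\sum_i\lambda_i=1$, equation (1) gives
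$$\Big\|\sum_i\lambda_iz_i-z_\circ\Big\|_\infty\le\Lambda\,\Big\|\sum_i\lambda_i\Phi(z_i)\Big\|.\tag{2}$$
The right side can be computed without knowing $z_\circ$. ZFG shrinks this bound until the remaining uncertainty cannot affect the sample.

**Algorithm 1** ZFG for one output at context $x$

**Require:** wordings $x_1,x_2,\dots$, the matrix $D$, the cube $B$, and parameters $\varrho,\Lambda$.

1. Draw independent standard Gumbel variables $\xi(y)$ for $y\in\mathcal Y$.
2. **For** $m=1,2,\dots$:
   - Call the teacher at $x_m$ to obtain $z_m$.
   - Minimize $\sum_{i,j\le m}\lambda_i\lambda_jK(z_i,z_j)$ subject to $\sum_i\lambda_i=1$. Call the minimum $d_m^2$.
   - Set $\hat z=\sum_i\lambda_iz_i$.
   - **If** the largest entry of $\hat z+\xi$ exceeds all others by more than $2\Lambda d_m$, **return** its index.

Each round uses one call and solves one linear system of size $m+1$. We write $\tau$ for the total number of calls.

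## 4 When ZFG removes teacher-state dependence

### 4.1 Exact state removal

Say that a sequence of wordings *determines the reference* if all models that satisfy Assumptions 1 and 2 and produce the same $z_1,z_2,\dots$ have the same $z_\circ$. If it does not, no sanitizer using these wordings can be correct on all of those models.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Fix any teacher state and run ZFG with admissible parameters.*

*(a) **Exactness.** For any wordings, if ZFG halts, it returns $\arg\max_y\,(z_\circ(y)+\xi(y))$. If it halts almost surely, its output has distribution exactly $\mathrm P_\circ$.*

*(b) **Completeness.** On a fixed sequence of wordings, ZFG halts almost surely for all admissible parameters if and only if the sequence determines the reference.*

*(c) **Cost.** Suppose that either the doses are i.i.d. from a law with a nonzero absolutely continuous part, or $r=1$ and the doses are any fixed sequence of distinct points in a compact subset of $\mathcal A$. Then*
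$$\Pr(\tau>m)\le C\Lambda\,e^{-c\,m^{1/r}},\qquad \mathbb E\,\tau\le C\log^r\Lambda .$$
*The constants $c,C>0$ depend on the instance and on $\varrho$, but not on $m$ or $\Lambda$.*

The doses in (c) may all lie in a small set far from zero, so no wording has to be nearly clean. The sanitizer needs only an upper bound $\Lambda$, and the cost of overestimating it is polylogarithmic.

The proof, in Appendices C and D, rests on the following observation. If $d_m>0$, some bounded analytic function equals $d_m$ at every observed point and is zero at $z_\circ$. When the doses are varied, analytic continuation forces $d_m$ to be tiny. When $d_m$ stays bounded away from zero, such a function lets us bend $M$ so that the reference moves and the data stay fixed.

**Corollary 5.** *Suppose the hypotheses of Theorem 4(c) hold at every context. Generate responses to fixed prompts by ZFG, with fresh Gumbel variables at each step. The resulting dataset, of any size, has the same law as one generated from $\mathrm P_\circ$. It carries no information about $s$, and every training procedure gives the same distribution over students as on clean data.*

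*Proof.* Conditionally on the past, each output has the reference distribution. □

**Remark 1.** The theorem does not require $\Psi(0)$ to be the model as it was before the intervention. If that model is not invariant, but another point of $\Psi(\mathcal A)$ meets the conditions of Assumption 2, we may take that point as the origin. The output is then still exactly the same for all states.

### 4.2 Almost every low-rank update can be removed

We now derive the assumptions from conditions on the clean network and the wordings alone. Let the clean logits be $F(W\phi(x'))$. Here $\phi$ is any bounded encoder with values in $\mathbb R^q$, $W$ is a $p\times q$ matrix, and the head $F$ is a real-analytic map from $\mathbb R^p$ to centered vectors. The teacher replaces $W$ by
$$W+\varepsilon UV^\top,\qquad U\in\mathbb R^{p\times r},\quad V\in\mathbb R^{q\times r},\quad\varepsilon\ne0.$$
The sanitizer sees none of these objects.

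**Theorem 6.** *Suppose $W\phi(x')=h$ for all wordings, and $F(h)$ is invariant. Suppose also that either $r=1$ and the $\phi(x_i)$ are a fixed sequence of distinct vectors, or the $\phi(x_i)$ are i.i.d. with a density on an affine subspace of dimension at least $r$. Then for Lebesgue-almost every $(U,V)$, the hypotheses of Theorem 4(c) hold with $z_\circ=F(h)$ in each of the following cases.*

*(a) The Jacobian of $D\circ F$ at $h$ has rank at least $r$, the cube $B$ is centered at $z(x;s)$ and is small enough, and $|\varepsilon|$ is small enough given the size of $B$.*

*(b) The head $F$ is a proper embedding, the Jacobian of $D\circ F$ has rank at least $r+1$ at each zero of $D\circ F$, the strength $\varepsilon$ is arbitrary, and $B$ is large enough.*

*In contrast, if $\phi(x)\neq0$ and $\mathcal R\circ F$ has nonzero Jacobian at $h$, then for each $\varepsilon\neq0$ the SSG distribution differs from $\mathrm P_\circ$ for almost every $(U,V)$.*

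Case (a) allows heads of any depth built from analytic components such as GELU and softmax. Case (b) includes any stack of analytic residual blocks with contractive branches, followed by an injective linear readout $L$ with $\operatorname{rank}(DL)>r$. For rank-one updates, the wordings only need to have different features. Appendix E gives the proof.

### 4.3 Limits of sanitization

Theorem 4(b) settles what is needed from the wordings. The signal must also be visible.

**Proposition 7.** *Under Assumption 1, suppose $z_\circ$ is invariant and $\Psi(\mathcal A)$ contains another invariant vector $w$. Then the same teacher also satisfies Assumption 1 with reference logits $w$. Every sanitizer has total variation error at least $\frac12\mathrm{TV}(\mathrm P_\circ,\mathrm{softmax}(w))$ for one of the two references.*

*Proof.* If $w=\Psi(a^*)$, use the map $\Psi(a^*+\cdot)$ and the doses $a_i-a^*$. Then apply the triangle inequality. □

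The tangent condition in Assumption 2 is needed only to keep each round a linear solve, and Appendix H removes it. The growth of the cost with $\Lambda$ and $r$ cannot be avoided, even by approximate sanitizers.

**Theorem 8.** *For each $r$ there is $\delta>0$ such that, for every large $k$, some family of models satisfying Assumptions 1 and 2, with i.i.d. uniform doses, has both of the following properties.*

*(a) ZFG, with the polynomials $T_\alpha$ evaluated on the footprint, is exact on the family with $\log\Lambda=\Theta(k)$ and makes $O(k^r)$ expected calls.*

*(b) Every sanitizer with total variation error at most $\delta$ on the family makes $\Omega(k^r)$ expected calls on some member.*

Appendix F gives the proof.

### 4.4 Approximate state removal

Real models have wording effects and phrasing preferences of their own. We collect these, with any other misspecification, into centered errors $e_i$, so that $z_i=\Psi(a_i)+e_i$.

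**Theorem 9.** *(a) Let $\Psi(a)=z_\circ+Ha$ with $z_\circ\in\mathcal W$, and suppose that:*

- *$\|Df\|\ge\beta\|f\|$ on the range of $H$, where $0<\beta\le1$;*
- *some weights with $\sum_i\lambda_i=1$ and $\|\lambda\|\le\kappa$ satisfy $\sum_i\lambda_ia_i=0$;*
- *the matrix $E=[e_1,\dots,e_m]$ has operator norm at most $\eta$.*

*Let $\hat\lambda$ minimize $\|\sum_i\lambda_iDz_i\|^2+\eta^2\|\lambda\|^2$ subject to $\sum_i\lambda_i=1$. Then*
$$\Big\|\mathcal R\sum_i\hat\lambda_iz_i-z_\circ\Big\|\le\frac{4\eta\kappa}{\beta}.$$
*If $m\ge2$, $\kappa^2\ge2/m$ and $\beta^2\le1/2$, every sanitizer has logit error at least $\eta\kappa/(2\beta)$ on some such instance.*

*(b) Suppose the noiseless model satisfies the hypotheses of Theorem 4(c) with i.i.d. doses, and that $\|e_i\|\le\eta$ for a sufficiently small $\eta$. With $m=\lceil\log^r(1/\eta)\rceil$ calls, a regularized version of the ZFG weights has logit error at most $C\eta^{\theta}$, with probability at least $1-Ce^{-cm}$. The constants $c,C,\theta>0$ do not depend on $\eta$.*

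The bound in (a) does not grow with the size of $H$, and it allows errors that are not individually small. Suppose the entries of $E$, before centering, are independent Gaussians of variance $\sigma^2$. Then $\eta=2\sigma(\sqrt N+\sqrt m)$ is valid with high probability. If the doses have empirical mean $\bar a$ and invertible empirical covariance $\Sigma$, one can take $\kappa^2=(1+\bar a^\top\Sigma^{-1}\bar a)/m$. The root-mean-square error per logit is then at most
$$\frac{8\sigma}{\beta}\sqrt{1+\bar a^\top\Sigma^{-1}\bar a}\,\Big(\frac1{\sqrt m}+\frac1{\sqrt N}\Big).$$
SSG retains the entire term $\mathcal RHa$. Appendix G gives the proof of the theorem.

## 5 Discussion

Earlier sanitizers erase a teacher's preferences among equivalent responses. Our results show that those preferences can be used to measure, and then remove, the part of the signal that changes content. In our model, balance gives way to two requirements: the state must leave a footprint, and rewording must vary its effect enough.

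The results have limits.

- ZFG needs the logits for several wordings, whereas SSG needs one wording.
- Exactness requires exact logits and admissible parameters. The constants can be very large when the doses vary little, the footprint is faint or $r$ is large.
- A state that acts identically on all wordings cannot be removed without a further assumption such as balance.
- Theorem 6 needs a layer whose clean output ignores wording. It does not cover a general adapter acting at every position of a transformer.

We report no experiments. The estimator of Theorem 9(a) is the natural one to test first.

## A Additional Related Work

**Removing unknown signals.** The closest work is Anonymous (2026), from which we take the problem, the orbit structure and the invariant reference. Egan et al. (2026) also give a guarantee for unknown traits. They estimate a direction in the student's weights from several fine-tuning runs, assuming that the trait transfers more consistently than capabilities do. Their result is approximate and requires access to training. Wu et al. (2026) remove watermarks by averaging independent models, and Che et al. (2026) recover low-rank adapters when the base model is public. We have only one model. Goldwasser et al. (2025) remove backdoors from classifiers and regressors using related queries, under structural assumptions on the true labels.

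**Extrapolation and negative controls.** Extrapolating a nuisance to zero is standard in quantum error mitigation (Temme et al., 2017). Some variants are guided by a quantity whose ideal value is known, such as purity (Jin et al., 2023) or a symmetry (Oliva del Moral et al., 2026). The footprint plays that role here. The linear algebra behind Proposition 2 and Theorem 9(a) is that of synthetic controls (Abadie et al., 2010), double negative controls (Miao et al., 2018) and block matrix completion. Cai et al. (2016) obtain a comparable error bound with two conditioning factors. Our contributions are the use of this structure for sanitization, and the exactness, completeness and genericity results for an unknown nonlinear map with unobserved arguments.

**Analytic continuation and exact sampling.** Demanet and Townsend (2019) study stable extrapolation from known sample locations. We use theorems of Cartan (1957) and Vessella (1999), together with a sample-compression argument in the style of Littlestone and Warmuth (1986). Refining bounds until a random choice is settled is a classical route to exact sampling (Devroye, 1986; Maddison et al., 2014). The estimator in Appendix H adapts kernel support estimation (De Vito et al., 2014).

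## B Proof of the error certificate

We use the real-analytic form of Cartan's Theorem B (Cartan, 1957): every coherent sheaf of modules over the sheaf $\mathcal O$ of real-analytic functions on $\mathbb R^N$ has vanishing first cohomology. Consequently, a surjective morphism of coherent sheaves is surjective on global sections. The same holds on an open cube, which is analytically diffeomorphic to $\mathbb R^N$.

*Proof of Proposition 3.* Shrink the neighborhood in Assumption 2 to an open cube $\Omega\supset B$. Let $\mathcal I$ and $\mathcal J$ be the ideal sheaves of $M\cap\Omega$ and of $\{z_\circ\}$. Both are coherent, being ideal sheaves of closed submanifolds. If $D$ has $n$ rows, consider the morphism
$$\mathcal I\oplus\mathcal O^n\to\mathcal J,\qquad(g,\psi)\mapsto g+\langle Dz,\psi\rangle .$$
It is surjective on every stalk:

- At a point outside $M$, the stalk of $\mathcal I$ contains $1$.
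- At a point of $M\setminus\{z_\circ\}$, some coordinate of $Dz$ is nonzero and hence a unit.
- At $z_\circ$, the tangent condition shows that some $\dim M$ coordinates of $Dz$ form an analytic chart of $M$ centered at $z_\circ$. A germ vanishing at $z_\circ$ therefore agrees on $M$ with an $\mathcal O$-linear combination of these coordinates. The difference lies in $\mathcal I$.

The function $z\mapsto z(y)-z_\circ(y)$ is a global section of $\mathcal J$. Hence there is an analytic map $\psi_y:\Omega\to\mathbb R^n$ with $z(y)-z_\circ(y)=\langle Dz,\psi_y(z)\rangle$ on $M\cap\Omega$.

The finitely many maps $\psi_y$ extend holomorphically and boundedly to a product of Bernstein ellipses around $B$, of some parameter $\varrho_0>1$. Their Chebyshev coefficients therefore satisfy $\|\psi_{y,\alpha}\|\le C\varrho_0^{-|\alpha|}$. For $1<\varrho<\varrho_0$, the vector $b_y=(\varrho^{|\alpha|}\psi_{y,\alpha})_\alpha$ is square summable and satisfies (1). □

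## C Analytic continuation from the observed doses

We use the following estimate of Vessella (1999), in the form of Apraiz et al. (2014, Theorem 4). Let $Q\subset\mathbb R^r$ be a ball of radius $t$. Suppose $f$ is real-analytic on the concentric ball of radius $2t$, with $|\partial^\alpha f|\le|\alpha|!\,t^{-|\alpha|}$ there for all $\alpha$. If $A\subseteq Q$ is measurable and $|A|\ge\gamma|Q|>0$, then
$$\sup_Q|f|\le C\big(\sup_A|f|\big)^\theta,\tag{3}$$
where $C$ and $\theta\in(0,1]$ depend only on $r$ and $\gamma$.

**Lemma 10.** *Let $\mathcal F$ be the set of real functions on $\mathcal A$ that extend holomorphically, with modulus at most $1$, to a fixed complex neighborhood of $\mathcal A$.*

*(a) Let the doses be i.i.d. from a law $\nu$ with a nonzero absolutely continuous part. There are $c,C,\theta>0$ such that, with probability at least $1-Ce^{-cm}$, every $f\in\mathcal F$ satisfies*
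$$|f(0)|\le C\Big(e^{-cm^{1/r}}+m\max_{i\le m}|f(a_i)|\Big)^\theta .$$

*(b) Let $r=1$, and let the doses be distinct points in a compact subset of $\mathcal A$. There are $c,C>0$ such that every $f\in\mathcal F$ vanishing at $a_1,\dots,a_m$ satisfies $|f(0)|\le Ce^{-cm}$.*

*Proof.* Call an open ball of radius $t$ *good* if its double lies in $\mathcal A$ and the concentric closed polydisc of radius $5t$ lies in the complex neighborhood. By Cauchy's estimates, (3) applies on good balls. Since $\mathcal A$ is connected, a finite chain of overlapping good balls joins any good ball $Q$ to one containing $0$. Apply (3) on $Q$, and then on each later ball with the overlap as the small set. For $A\subseteq Q$ with $|A|\ge\gamma|Q|$ this gives
$$|f(0)|\le C\big(\sup_A|f|\big)^\theta,\tag{4}$$
with new constants that depend on $Q$ and $\gamma$, but not on $A$ or $f$.

(a) Choose a good ball $Q$, a set $A_0\subseteq Q$ of positive volume and $\gamma_0>0$ such that $\nu$ dominates $\gamma_0$ times Lebesgue measure on $A_0$. Put $\gamma_1=\gamma_0|A_0|/2$. Let $\mathcal P$ be the space of polynomials of degree less than $k$ in each variable, and let $L=k^r$ be its dimension. For $S\subseteq\{1,\dots,m\}$, define
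$$A_S=(\mathcal A\setminus Q)\cup\Big\{a\in Q:\ |P(a)|\le\sum_{j\in S}|P(a_j)|\ \text{ for all }P\in\mathcal P\Big\}.$$

Consider the evaluation functionals on $\mathcal P$ at those doses that lie in $Q$. Among them, choose a basis of their span with largest absolute determinant, and let $S$ index it. By Cramer's rule, each of the other functionals is a combination of the basis with coefficients in $[-1,1]$. Thus $|S|\le L$, and $A_S$ contains all $m$ doses.

For a fixed index set $S$, the set $A_S$ depends only on the doses indexed by $S$. The probability that it contains all the other doses while $\nu(\mathcal A\setminus A_S)>\gamma_1$ is at most $(1-\gamma_1)^{m-L}$. There are at most $(em/L)^L$ index sets of size at most $L$. Take $k=\lfloor(c_1m)^{1/r}\rfloor$ with $c_1>0$ small. We may assume $k\ge1$ by enlarging $C$. The union bound shows that, with probability at least $1-Ce^{-cm}$, the chosen $S$ has $\nu(\mathcal A\setminus A_S)\le\gamma_1$. On this event $|A_0\cap A_S|\ge|A_0|/2$.

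Now take any $f\in\mathcal F$. Truncating its Taylor series at the center of $Q$ gives $P\in\mathcal P$ with $\sup_Q|f-P|\le C5^{-k}$. Therefore
$$\sup_{A_0\cap A_S}|f|\le C5^{-k}+L\Big(\max_{i\le m}|f(a_i)|+C5^{-k}\Big).$$
Since $L\le m$ and $k^r5^{-k}\le C2^{-k}$, the claim follows from (4).

(b) Cover the compact set by $J$ good intervals. One of them, $Q$ of radius $t$, contains $k\ge m/J$ of the zeros. Divide $f$ by the product of the corresponding factors $a-a_i$. By the maximum principle on the disc of radius $5t$, the quotient has modulus at most $(4t)^{-k}$. Hence $|f|\le(2t)^k(4t)^{-k}=2^{-k}$ on $Q$. Apply (4), using the worst constants among the $J$ intervals. □

## D Proof of exact state removal

*Proof of Theorem 4.* (a) By (2), $\|\hat z-z_\circ\|_\infty\le\Lambda d_m$. An index that leads $\hat z+\xi$ by more than $2\Lambda d_m$ is therefore the maximizer of $z_\circ+\xi$. By the Gumbel-max identity, this maximizer has law $\mathrm P_\circ$.

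For the other parts we need a bound on the stopping time. The output $y$ leads $z_\circ+\xi$ by more than $\delta$ exactly when it still wins after its logit is lowered by $\delta$. This has probability at least $e^{-\delta}\mathrm P_\circ(y)$. Summing over $y$, the winning margin exceeds $\delta$ with probability at least $1-\delta$. If that margin exceeds $4\Lambda d_m$, the algorithm stops by round $m$. Since $\xi$ is independent of the wordings,
$$\Pr(\tau>m)\le4\Lambda\,\mathbb E\,d_m.\tag{5}$$

(c) The number $d_m$ is the distance from the origin to the affine hull of $\Phi(z_1),\dots,\Phi(z_m)$. Suppose $d_m>0$, and let $\omega$ be the unit vector pointing to the nearest point of the hull. Then $\langle\omega,\Phi(z_i)\rangle=d_m$ for all $i\le m$. Since $\Phi(z_\circ)=0$, the function
$$f(a)=d_m-\langle\omega,\Phi(\Psi(a))\rangle$$
vanishes at $a_1,\dots,a_m$ and has $f(0)=d_m$.

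On the product of Bernstein ellipses of parameter $\sqrt\varrho$ we have $|T_\alpha|\le\varrho^{|\alpha|/2}$, so $\Phi$ is holomorphic and bounded there. Extend $\Psi$ holomorphically to a complex neighborhood of $\mathcal A$ that it maps into this product. Also $d_m\le\sup_B\|\Phi\|$. Hence $f/C_0\in\mathcal F$ for a constant $C_0$ that does not depend on the data.

Lemma 10 now gives $\mathbb E\,d_m\le Ce^{-cm^{1/r}}$ in both cases, and (5) gives the tail bound. Finally,
$$\mathbb E\,\tau\le1+\sum_{m\ge1}\min\{1,C\Lambda e^{-cm^{1/r}}\}=O(\log^r\Lambda).$$

(b) Suppose ZFG halts almost surely for all admissible parameters, and a second model produces the same logits. By Proposition 3, some pair $(\varrho,\Lambda)$ is admissible for both models. By (a), the output law equals both reference distributions, so they coincide.

Conversely, suppose that for some admissible pair ZFG fails to halt with positive probability. By (5), the nonincreasing sequence $d_m$ has a positive limit. The closed affine hull of all the $\Phi(z_i)$ then has a point $\omega\neq0$ of least norm. The function
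$$g(z)=\langle\omega,\Phi(z)\rangle/\|\omega\|^2$$
is analytic near $B$, equals $1$ at every $z_i$, and vanishes at $z_\circ$. For $0\ne v\in\mathcal W$, define
$$J_v(z)=z+(1-g(z))\,v.$$
This map fixes every $z_i$, sends $z_\circ$ to $z_\circ+v$, and satisfies $D\circ J_v=D$.

Choose an open cube $\Omega_1\supset B$ whose closure lies in the domain of $g$ and in the neighborhood of Assumption 2. For small $v$, the map $J_v-\mathrm{id}$ is uniformly small on $\Omega_1$ and has Lipschitz constant below $1$. So $J_v$ is an analytic diffeomorphism from $\Omega_1$ onto a neighborhood of $B$, and it maps the closure of $\Psi(\mathcal A)$ into the interior of $B$.

The map $J_v\circ\Psi$ and the manifold $J_v(M\cap\Omega_1)$ thus satisfy Assumptions 1 and 2, with both footprint conditions following from $D\circ J_v=D$. With the same doses they produce the same logits, but their reference is $z_\circ+v$. The wordings therefore do not determine the reference. □

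## E Low-rank updates

*Proof of Theorem 6.* Set $\Psi(a)=F(h+Ua)$ and $a(x')=\varepsilon V^\top\phi(x')$. The teacher's logits are $\Psi(a(x'))$, and the doses are bounded by a constant times $|\varepsilon|$.

Under the first hypothesis on the wordings, the doses are distinct for all $V$ outside countably many hyperplanes. Under the second, almost every $V^\top$ maps the given affine subspace onto $\mathbb R^r$, so the doses have a density.

In both (a) and (b), the Jacobian of $D\circ F$ at $h$ has rank at least $r$. Hence, for almost every $U$, the Jacobian of $D\circ\Psi$ at $0$ is injective. This gives the tangent condition. It remains to construct $M$ and $\mathcal A$.

(a) Choose an open ball $\mathcal A_0$ around $0$ such that $D\circ\Psi$ is an injective immersion near its closure. Then $M=\Psi(\mathcal A_0)$ is a closed submanifold of the open set $\mathbb R^{\mathcal Y}\setminus\Psi(\partial\mathcal A_0)$, and its only invariant point is $z_\circ$. For small $R$, this open set contains the cube of radius $2R$ around $z_\circ$.

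Choose a ball $\mathcal A\subseteq\mathcal A_0$ around $0$ on which $\|\Psi-z_\circ\|_\infty\le R/3$. For small $|\varepsilon|$, all doses lie in a compact subset of $\mathcal A$. The cube $B$ of radius $R$ around $z(x;s)$ then meets both assumptions.

(b) Almost every $U$ is injective, so $M=\Psi(\mathbb R^r)$ is a closed submanifold of $\mathbb R^{\mathcal Y}$. Take $\mathcal A$ to be a ball around $0$ containing the closure of the set of doses, and take $B$ large.

By the rank hypothesis, the zero set of $D\circ F$ is covered by countably many submanifolds of $\mathbb R^p$ of codimension $r+1$. The map $(U,a)\mapsto h+Ua$ is a submersion where $a\ne0$. So the pairs $(U,a)$ with $a\ne0$ and $D\Psi(a)=0$ are covered by countably many manifolds of dimension $pr+r-(r+1)=pr-1$. Their projection to the $pr$-dimensional space of matrices $U$ has measure zero. For every other $U$, the footprint vanishes on $M$ only at $z_\circ$.

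Finally, the logit error of SSG is $\mathcal RF(h+\varepsilon UV^\top\phi(x))-z_\circ$. This is analytic in $(U,V)$. It is not identically zero, because $UV^\top\phi(x)$ ranges over $\mathbb R^p$ and $\mathcal R\circ F$ is not constant. Its zero set therefore has measure zero. □

## F The number of teacher calls

*Proof of Theorem 8.* The outputs are $y_0$ and $r$ equivalent pairs $y_j^\pm$. Before centering, give $y_j^\pm$ the logit $\pm a_j/2$ and give $y_0$ the logit $g(a)$. Let $D$ list the $r$ pair differences, so that the footprint is $a$.

The family consists of all real trigonometric polynomials $g$ of period $1$ and degree at most $k$ in each variable, with $\|g\|_{L^2([0,1]^r)}\le k$. We take $\mathcal A=(-3,3)^r$, and each new wording has an independent uniform dose in $[1,2]^r$. The manifold $M$ is a graph over the footprint, so both assumptions hold for a large cube $B$. The reference has $\mathrm P_\circ(y_0)=e^{g(0)}/(e^{g(0)}+2r)$.

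(a) Use $\Phi=(2^{-|\alpha|}T_\alpha(a)\,a)_\alpha$, with the Chebyshev polynomials of $[-4,4]^r$. We have
$$g(a)-g(0)=\sum_ja_j\int_0^1\partial_jg(ta)\,dt.$$
The integrals are entire functions of modulus $e^{O(k)}$ on any fixed bounded complex set. Thus (1) holds over $\mathcal A$ with $\Lambda=e^{Ck}$. As a function of the dose, $\Phi$ depends on neither $g$ nor $k$. The proof of Theorem 4(c) therefore applies with constants depending only on $r$, and gives $O(k^r)$ expected calls.

(b) Let $L=(2k+1)^r$. Draw $g$ with independent $\mathcal N(0,1/L)$ coefficients in the real orthonormal trigonometric basis. This process is stationary with variance $1$. By Markov's inequality, it lies outside the family with probability at most $k^{-2}$.

Let $\hat g$ be its conditional mean given the first $m$ doses and the values of $g$ there. Given the doses, $\hat g$ is the orthogonal projection of $g$ onto a subspace of dimension at most $m$, so $\mathbb E\|\hat g\|_{L^2}^2\le m/L$. The doses are uniform modulo $1$, so translation invariance gives $\mathbb E\,\hat g(0)^2\le m/L$.

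Suppose a sanitizer with output $Y$ makes at most $n$ expected calls on every member of the family. The event $\{Y=y_0,\ \tau\le m\}$ depends only on the first $m$ observations and on the sanitizer's own randomness. Also $\Pr(\tau>m)\le n/m+k^{-2}$. By Cauchy–Schwarz,
$$\mathbb E\big[g(0)\mathbf 1\{Y=y_0\}\big]\le\sqrt{m/L}+\sqrt{n/m}+1/k.$$

Let $b=\mathbb E[g(0)\mathrm P_\circ(y_0)]$. This depends only on $r$, and it is positive because $\mathrm P_\circ(y_0)$ increases with $g(0)$. If the sanitizer has error at most $\delta=b/4$ on the family, the left side is at least $b-\delta-1/k$. Take $m=\lfloor b^2L/16\rfloor$. For large $k$ we obtain $\sqrt{n/m}\ge b/4$, and so $n=\Omega(k^r)$. □

## G Approximate removal

*Proof of Theorem 9.* (a) Put $A_1=\|\sum_i\hat\lambda_iDz_i\|$ and $A_2=\eta\|\hat\lambda\|$. Comparison with the weights in the hypothesis gives $A_1^2+A_2^2\le2\eta^2\kappa^2$, so $A_1+A_2\le2\eta\kappa$. The remaining signal $f=H\sum_i\hat\lambda_ia_i$ satisfies
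$$\beta\|f\|\le\|Df\|\le A_1+\|E\hat\lambda\|\le A_1+A_2.$$
The error is at most $\|f\|+\|E\hat\lambda\|\le2\eta\kappa/\beta+2\eta\kappa\le4\eta\kappa/\beta$.

For the lower bound, choose unit vectors $u$ and $v$ with $Du=u$ and $v\in\mathcal W$. Choose a unit vector $t\in\mathbb R^m$ whose entries sum to zero. Put $\mu=\sqrt{\kappa^2-1/m}$ and $b=\sqrt{1-\beta^2}/\beta$. Define two instances with $r=1$ by
$$H^\pm=\eta(\pm u+bv),\qquad a_i^\pm=\pm\mu+t_i,\qquad z_\circ^\pm=\mp\eta b\mu\,v,\qquad e_i^\pm=\mp\eta t_iu.$$
Both satisfy the hypotheses, with weights $\lambda_i=1/m\mp\mu t_i$. Both produce $z_i=\eta\mu u+\eta bt_iv$. Their references are at distance $2\eta b\mu\ge\eta\kappa/\beta$, so any output is at least half this far from one of them.

(b) For small $\eta$, all $z_i$ lie in $B$, where $\Phi$ is Lipschitz. Choose weights with sum one to minimize
$$\Big\|\sum_i\lambda_i\Phi(z_i)\Big\|^2+m\eta^2\|\lambda\|^2,$$
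and call the minimum $d^2$. Then $\eta\|\lambda\|_1\le d$. Apply (2) to the noiseless points $\Psi(a_i)$ and then replace them by the $z_i$. This gives $\|\sum_i\lambda_iz_i-z_\circ\|_\infty\le Cd$.

The number $d$ is the distance from the origin to the affine hull of the vectors $(\Phi(z_i),\eta\sqrt m\,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th coordinate vector of $\mathbb R^m$. Hence some unit vector $(\omega,t)$ satisfies $\langle\omega,\Phi(z_i)\rangle+\eta\sqrt m\,t_i=d$ for all $i$.

The function $f=d-\langle\omega,\Phi\circ\Psi\rangle$ has $f(0)=d$ and $|f(a_i)|\le C\eta\sqrt m$. As in Appendix D, it lies in a fixed multiple of $\mathcal F$. Lemma 10(a) gives $d\le C(\eta^c+m^{3/2}\eta)^\theta$ with the stated probability. This is at most a constant times a positive power of $\eta$. □

## H Tangential and singular signals

Exact removal remains possible without the manifold and tangent conditions, at the price of a nonconvex minimization.

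**Proposition 11.** *Suppose Assumption 1 holds and the doses are as in Theorem 4(c). Suppose some real-analytic function $G$ on a neighborhood of $B$ vanishes on $\Psi(\mathcal A)$, and its zero set in $\mathcal W\cap B$ is $\{z_\circ\}$. Given suitable regularity constants, one can sample exactly from $\mathrm P_\circ$ with $\Pr(\tau>m)\le Ce^{-cm^{1/r}}$.*

*Proof.* Let $\Phi_0=(\varrho^{-|\alpha|}T_\alpha)_\alpha$. Let $\pi_m(w)$ be the distance from $\Phi_0(w)$ to the linear span of $\Phi_0(z_1),\dots,\Phi_0(z_m)$. Choose $\hat z$ to minimize $\pi_m$ on $\mathcal W\cap B$.

For $\varrho$ near $1$ we can write $G=\langle b,\Phi_0\rangle$ on $B$. The vector $b$ is orthogonal to every $\Phi_0(z_i)$, so $|G(w)|\le\|b\|\pi_m(w)$. The inequality of Łojasiewicz (1959) states that, on a compact set, the distance to the nonempty zero set of an analytic function is at most a constant times a positive power of its modulus. Apply it to the restriction of $G$ to a neighborhood of $\mathcal W\cap B$ in $\mathcal W$ on which $z_\circ$ is the only zero. This gives constants $\Lambda,\vartheta>0$ with
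$$\|\hat z-z_\circ\|_\infty\le\Lambda\,\pi_m(\hat z)^\vartheta .$$

If $\pi_m(z_\circ)>0$, it equals $\langle\omega,\Phi_0(z_\circ)\rangle$ for a unit vector $\omega$ orthogonal to all the $\Phi_0(z_i)$. Lemma 10, applied to $\langle\omega,\Phi_0\circ\Psi\rangle$, gives $\pi_m(\hat z)\le\pi_m(z_\circ)\le Ce^{-cm^{1/r}}$, except with probability $Ce^{-cm}$. Run Algorithm 1 with this $\hat z$ and with $\pi_m(\hat z)^\vartheta$ in place of $d_m$. The proofs of Theorem 4(a) and of (5) apply unchanged. □
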